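# Convex Joint Training of Cascades: The Optimal Calibration Exponent Is One Half

Claude

*Autonomous unpublished manuscript*

## Abstract

The classifiers and deferral rules of a cascade can be trained jointly with a Bayes-consistent loss that has a linear calibration bound, but that loss is not convex. We determine the price of convexity. No jointly convex loss, in any dimension and with any link, has a calibration bound better than a square root, and no jointly polyhedral loss is Bayes-consistent. Conversely, for any number of stages, we construct a jointly convex Bayes-consistent loss that attains the square root up to logarithmic factors. This follows from a general theorem: any finite sequence of regressions, each fitted to a bounded Lipschitz function of the preceding fits, can be replaced by one convex loss at this rate. The exact loss uses countably many scores, and polylogarithmically many in $1/\epsilon$ give accuracy $\epsilon$. When deferral rules see the full history, an explicit loss with $K+1$ scores per stage for $K$ classes attains the square root at any prescribed accuracy, with a constant polynomial in the number of stages.

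## 1 Introduction

A cascade runs classifiers of increasing cost one after another, and a deferral rule decides after each of them whether to stop. *Separate training* fits the classifiers first and then the deferral rules. Each step can be a convex problem, but the steps do not minimize a common objective. *Joint training* minimizes one loss over all modules at once.

Liu, Regol, Valkanas, Rebeschini and Coates (2026) gave a Bayes-consistent loss for joint training with $T$ stages and $K$ classes. They bound the excess target risk by $2^{T-1}(K-1)$ times the excess surrogate risk. Their loss multiplies hinge losses by products of deferral probabilities. It is therefore not convex, and an optimizer need not approach the minimum to which the guarantee refers.

We ask whether joint training can be made convex, and at what price. For a single module there is no price: every finite target loss has a consistent convex, piecewise-linear surrogate with a linear calibration bound (Frongillo and Waggoner, 2021; Finocchiaro et al., 2024).

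Cascades behave differently, because the last classifier does not see the features on which the earlier deferral decisions were based. This matters even when those features add no information about the label. Writing $\delta$ for the excess surrogate risk, the answer is as follows.

| Joint loss | Worst-case excess target risk |
|---|---|
| Non-convex hinge loss (Liu et al., 2026) | $O(\delta)$ |
| Any convex loss (Theorem 1) | $\Omega(\sqrt\delta)$ |
| Any polyhedral loss (Theorem 1) | positive at $\delta=0$ |
| Our convex loss (Theorem 2) | $\sqrt\delta\,\mathrm{polylog}(1/\delta)$ for fixed $T$ |

### 1.1 Main Contributions

- We prove a square-root barrier for all jointly convex losses, with no assumption on smoothness, symmetry, dimension or link (Theorem 1). Non-convexity is thus necessary for the linear bound of Liu et al.
- We construct a jointly convex Bayes-consistent loss with the optimal exponent (Theorem 2). The exponent does not deteriorate with $T$, even if no module sees the history. For full-history deferral rules, we also give a small explicit loss (Theorem 3).
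- We show that any stagewise regression procedure with bounded Lipschitz steps can be turned into one convex loss at nearly the square-root rate (Theorem 4). With a converse (Proposition 1), this shows that convex joint training and repeated separate regression can approximate the same targets.

### 1.2 Related Work

Calibration theory transfers surrogate risk bounds to the target risk (Bartlett et al., 2006). For deferral, consistent losses were developed with a fixed expert (Mozannar and Sontag, 2020), with two learned classifiers (Regol et al., 2025), and for general cascades (Liu et al., 2026).

Frongillo and Waggoner (2021) prove a square-root lower bound for single-module losses that are locally smooth and strongly convex. That bound is avoided by polyhedral losses, and even by suitable smooth losses (Cao et al., 2025; Mohri and Zhong, 2026). No convex loss avoids ours. For dynamic treatment regimes, Laha et al. (2024, 2025) prove inconsistency of certain families of concave surrogates. Their decision rules all see the full history, and their results do not cover all concave surrogates.

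Our proofs use several existing ideas. The coupling in Theorem 1 is related to fractional isomorphism (Ramana et al., 1994) and to averaging arguments for linear relaxations (Thapper and Živný, 2012). Theorem 3 uses sequence-form variables (von Stengel, 1996). Theorem 4 starts from quadratic penalties between stages (Carreira-Perpiñán and Wang, 2014) with weak feedback (Xie and Seung, 2003). It removes their bias by Richardson extrapolation (see Bach, 2020), using holomorphy in the coupling strength as in Laborieux and Zenke (2022). It also uses multilevel telescoping (Giles, 2008; Lemaire and Pagès, 2017) and a link in the style of Lepski (1990). The new task is to combine these while keeping one convex loss, through arbitrarily many nonsmooth steps.

### 1.3 Notation

We write $[n]=\{1,\dots,n\}$, $[x]_+=\max(x,0)$, and $\mathbf 1_y$ for the one-hot vector of $y$. The maximum and Euclidean norms are $|\cdot|$ and $|\cdot|_2$. For a random vector $F$, we set $\|F\|_\infty=\operatorname{ess\,sup}|F|$ and $\|F\|_2=(\mathbb E|F|_2^2)^{1/2}$.

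## 2 Cascades and Convex Surrogates

### 2.1 Full-History and Memoryless Models

Let $T,K\ge2$. A sample $(X,Z_{1:T},Y)\sim P$ has a base feature $X$, stage features $Z_t$ and a label $Y\in[K]$. Write $H_t=(X,Z_{1:t})$. A cascade $\pi$ consists of classifiers $f_t(X,Z_t)$ for $t\in[T]$ and deferral rules $d_t$ for $t<T$. Its exit stage $\tau$ is the first $t$ at which $d_t$ chooses to exit, or $T$ if there is none.

Exiting at stage $t$ costs $c_t$, where $c_1\le\dots\le c_T$. Subtracting a constant, we take $c_1=0$. The target risk and its excess are
$$\mathcal R(\pi)=\mathbb E\big[\mathbb 1\{f_\tau(X,Z_\tau)\ne Y\}+c_\tau\big],\qquad \mathcal E(\pi)=\mathcal R(\pi)-\inf_{\pi'}\mathcal R(\pi').$$

**Definition 1 (Full-history model).** The rule $d_t$ has input $H_t$. A distribution is admissible if $Y\perp Z_{1:t-1}\mid(X,Z_t)$ for all $t$.

This is the cascade model of Liu et al. (2026, Theorem 2). We also treat the case where each rule reads only the current representation.

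**Definition 2 (Memoryless model).** The rule $d_t$ has input $(X,Z_t)$. Admissibility additionally requires $Z_{t+1}\perp Z_{1:t-1}\mid(X,Z_t)$ for $t<T$.

### 2.2 Surrogate Losses and Calibration

We call the classifiers and deferral rules *modules*.

**Definition 3 (Convex surrogate).** Each module has a convex set of scores in a real vector space. Let $\mathcal W$ be the product of these sets. A convex surrogate consists of a loss $L:\mathcal W\times[K]\to[0,\infty)$, jointly convex in the scores, and a link $\varphi$ mapping each module's score to its decision. It is *normalized* if some $w_0\in\mathcal W$ has $L(w_0,y)\le1$ for all $y$. It is *polyhedral* if the score sets are finite-dimensional polyhedra and each $L(\cdot,y)$ is a maximum of finitely many affine functions.

The loss and link may depend on $T$, $K$ and $c$, but not on $P$. They see the features only through the scores. Every surrogate can be normalized by rescaling.

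A *score function* $w$ assigns to each module a score that is a measurable function of that module's input. Put
$$\mathcal R_L(w)=\mathbb E L(w,Y),\qquad \mathcal E_L(w)=\mathcal R_L(w)-\inf_{w'}\mathcal R_L(w').$$
The best calibration bound of the surrogate is
$$\Psi_L(\delta)=\sup\{\mathcal E(\varphi(w)):\ P\text{ admissible},\ \mathcal E_L(w)\le\delta\}.$$
The surrogate is *Bayes-consistent* if $\mathcal E_L(w_i)\to0$ implies $\mathcal E(\varphi(w_i))\to0$ under every admissible $P$.

## 3 Main Results

### 3.1 A Square-Root Barrier for All Convex Losses

For the lower bound, we assume that running the whole cascade has a positive cost smaller than the error of a random guess.

**Theorem 1 (Square-root barrier).** *Let $0<c_T<1-1/K$ and $\theta=\min\{8c_T,\,1-\frac K{K-1}c_T\}$. There are finitely supported distributions $P_n$, $n\ge1$, admissible in both models, such that every convex surrogate satisfies the following.*

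*(a) Under $P_n$, for every score function $w$ there is a score function $\bar w$ with*
$$\mathcal R_L(\bar w)\le(1+n^{-2})\,\mathcal R_L(w),\qquad \mathcal E(\varphi(\bar w))\ge\frac{\theta}{1728\,n}.$$

*(b) If $L$ is normalized, then $\Psi_L(\delta)\ge\theta\sqrt\delta/4200$ for all $\delta\in(0,1]$.*

*(c) If $L$ is polyhedral, then for all large $n$ some exact minimizer of $\mathcal R_L$ under $P_n$ has positive excess target risk.*

Under $P_n$, one bit determines whether deferring is worthwhile, by a margin of order $1/n$. We erase that bit by averaging the scores that carry it. We then blur the last classifier's scores over neighboring posterior values. Convexity lets the blur cancel the cost of the erasure, while the blur itself costs only $1/n^2$.

The proof is in Appendix A. It also covers links that use all scores computed so far, or independent randomness.

### 3.2 A Bayes-Consistent Convex Loss

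**Theorem 2 (Near-square-root calibration).** *In either model and for any costs, there are a constant $C=C(T,K,c)$ and a convex surrogate, with values in $[0,1]$ and countably many real scores, such that*
$$\Psi_L(\delta)\le C\sqrt\delta\,\log^{3T+1}(2/\delta)\qquad\text{for all }\delta\in(0,1].$$
*In particular, it is Bayes-consistent. For each $n\ge1$, there is also a $[0,1]$-valued convex surrogate with at most $Cn^{2T}$ scores and $\Psi_L(\delta)\le C(2^{-n}+n^{3T}\sqrt\delta)$.*

For the costs of Theorem 1, the supremum of the exponents $\alpha$ for which some convex loss has $\Psi_L(\delta)=O(\delta^\alpha)$ is therefore exactly $1/2$, for every $T\ge2$. Appendix B.2 derives Theorem 2 from the general result in Section 4.

### 3.3 An Explicit Loss for the Full-History Model

Let classifier $t$ output a probability vector $v_t\in\mathbb R^K$, and let rule $t$ output $s_t\in[0,1]$. Set $s_0=1$, $s_T=0$ and $r_t=s_{t-1}-s_t$. With $\mathrm{sm}(v)=\epsilon\log\big(\frac1K\sum_ke^{v_k/\epsilon}\big)$, define
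$$L_\epsilon=\sum_{t=1}^T\Big(|v_t-\mathbf 1_y|_2^2+\epsilon r_t\big(1-\mathrm{sm}(v_t)+c_t\big)+2\epsilon[-r_t]_++\epsilon^2r_t^2\Big).$$
The link exits at the first $t$ with $s_t\le1-t/T$ and predicts a largest coordinate of $v_t$.

**Theorem 3 (Calibration of $L_\epsilon$).** *Let $0<\epsilon\le1/(1+\log K)$. Then $L_\epsilon/(2T)$ is a normalized convex surrogate. In the full-history model, every score function satisfies*
$$\mathcal E(\varphi(w))\le\frac T\epsilon\,\mathcal E_{L_\epsilon}(w)+T(2+\log K)\,\epsilon .$$

The proof is in Appendix B.3. Take $\epsilon=\sqrt\delta/(1+\log K)$. In the full-history model, for the costs of Theorem 1 and every $\delta\in(0,1]$, we obtain
$$\frac{\theta}{4200}\sqrt\delta\ \le\ \inf_{L\text{ convex, normalized}}\Psi_L(\delta)\ \le\ 3T^2(1+\log K)\sqrt\delta .$$

## 4 From Stagewise Regression to One Convex Loss

Now take finitely many modules with arbitrary inputs, and a label $Y$ in any measurable space. We assume nothing about their joint distribution. Each coordinate of a vector is assigned to a module, its *owner*. The operator $\Pi$ replaces each coordinate of a random vector by its conditional expectation given its owner's input. Thus $\Pi$ performs one round of separate least-squares regressions.

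**Definition 4 (Pipeline).** A pipeline of depth $D$ is a recursion
$$q_0=0,\qquad q_i=\Pi\,g_i(q_{i-1},Y),\quad i\in[D].$$
The maps $g_i$ are measurable, take values in $[-\Lambda,\Lambda]^m$, and are $\Lambda$-Lipschitz in their first argument in the maximum norm.

Backward induction for cascades is a pipeline. So is finite-horizon $Q$-iteration with bounded rewards and known action probabilities bounded away from zero.

**Theorem 4 (Convexification of pipelines).** *There is $C=C(m,D,\Lambda)$ such that every pipeline admits the following $[0,1]$-valued convex surrogates. Their links produce $\hat q\in\mathbb R^m$, computing each coordinate from its owner's scores. The bounds hold for every distribution and every score function.*

*(a) For each $n\ge1$, a surrogate with at most $Cn^{2D}$ scores and a linear link satisfies*
$$\|\hat q-q_D\|_2\le C\big(2^{-n}+n^{3D}\sqrt{\mathcal E_L(w)}\big).$$

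*(b) A single surrogate with countably many scores satisfies*
$$\|\hat q-q_D\|_2\le C\sqrt\delta\,\log^{3D+1}(2/\delta)\qquad\text{whenever }\delta\in(0,1]\text{ and }\mathcal E_L(w)\le\delta.$$

Simply adding the squared losses of the rounds does not work. The sum need not be convex, and later rounds bias earlier ones. Weighting round $i$ by $\lambda^{i-1}$ reduces the bias, but leaves curvature only $\lambda^{D-1}$ in the last round, so the resulting exponent decays with $D$.

We instead keep the weight ratios inverse-polylogarithmic and extrapolate to $\lambda=0$. Extrapolation needs smoothness, so we split each $g_i$ into analytic increments. The increment at scale $b$ has size $O(b)$ and second derivative $O(1/b)$. Their product is bounded, which preserves convexity uniformly over scales. The proof is in Appendix C.

The converse is a standard consequence of gradient descent.

**Proposition 1 (Pipelines minimize convex losses).** *Let $L$ be a convex surrogate that is $\Lambda$-Lipschitz in the Euclidean norm on a compact set $\mathcal W\subset\mathbb R^m$ with $|w|_2\le B$. For every $D$, some pipeline of depth $D$ has $\mathcal E_L(q_D)\le\Lambda B/\sqrt D$ under every distribution.*

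## 5 Conclusion

Cascades can be trained jointly with a convex Bayes-consistent loss. The optimal calibration exponent is then $1/2$, compared with $1$ for the non-convex hinge loss.

Our results have limitations. The lower bound concerns calibration and is not a sample-complexity bound. The loss of Theorem 2 grows quickly with $T$, while the small loss of Theorem 3 is tuned to a chosen accuracy. We do not settle whether finitely many scores permit exact consistency, or whether the logarithms in Theorem 2 are necessary. We report no experiments.

## References

- F. Bach. On the effectiveness of Richardson extrapolation in machine learning. arXiv:2002.02835, 2020.
- P. Bartlett, M. Jordan, J. McAuliffe. Convexity, classification, and risk bounds. *JASA*, 2006.
- Y. Cao, H. Bao, L. Feng, B. An. Establishing linear surrogate regret bounds for convex smooth losses via convolutional Fenchel–Young losses. *NeurIPS*, 2025.
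- M. Carreira-Perpiñán, W. Wang. Distributed optimization of deeply nested systems. *AISTATS*, 2014.
- J. Finocchiaro, R. Frongillo, B. Waggoner. An embedding framework for the design and analysis of consistent polyhedral surrogates. *JMLR*, 2024.
- R. Frongillo, B. Waggoner. Surrogate regret bounds for polyhedral losses. *NeurIPS*, 2021.
- M. Giles. Multilevel Monte Carlo path simulation. *Operations Research*, 2008.
- A. Laborieux, F. Zenke. Holomorphic equilibrium propagation computes exact gradients through finite size oscillations. *NeurIPS*, 2022.
- N. Laha, A. Sonabend-W, R. Mukherjee, T. Cai. Finding the optimal dynamic treatment regimes using smooth Fisher consistent surrogate loss. *Annals of Statistics*, 2024. arXiv:2111.02826.
- N. Laha, N. Chapagain, V. Cicherski, A. Sonabend-W. On Fisher consistency of surrogate losses for optimal dynamic treatment regimes with multiple categorical treatments per stage. arXiv:2505.17285, 2025.
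- V. Lemaire, G. Pagès. Multilevel Richardson–Romberg extrapolation. *Bernoulli*, 2017.
- O. Lepski. On a problem of adaptive estimation in Gaussian white noise. *Theory Probab. Appl.*, 1990.
- S. X. Liu, F. Regol, A. Valkanas, P. Rebeschini, M. Coates. Bayes-consistent losses for adaptive inference in classification. arXiv:2610.39709, 2026.
- M. Mohri, Y. Zhong. Linear-core surrogates: smooth loss functions with linear rates for classification and structured prediction. arXiv:2604.27742, 2026.
- H. Mozannar, D. Sontag. Consistent estimators for learning to defer to an expert. *ICML*, 2020.
- M. Ramana, E. Scheinerman, D. Ullman. Fractional isomorphism of graphs. *Discrete Mathematics*, 1994.
- F. Regol et al. Is the acquisition worth the cost? Surrogate losses for consistent two-stage classifiers. *NeurIPS*, 2025.
- J. Thapper, S. Živný. The power of linear programming for valued CSPs. *FOCS*, 2012.
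- B. von Stengel. Efficient computation of behavior strategies. *Games and Economic Behavior*, 1996.
- X. Xie, H. S. Seung. Equivalence of backpropagation and contrastive Hebbian learning in a layered network. *Neural Computation*, 2003.

## Appendix A: Proof of Theorem 1

**Step 1. The distribution.** Let $N=6n$ and $\Delta=1/(24n)$. For $j\in[N]$, put $\eta_j=\frac14+\frac{2j-1}{4N}$. Split $[N]$ into six consecutive blocks of size $n$, and let $\nu_j$ take the values $0,1,-1,-1,1,0$ on these blocks.

The block averages of $|\eta_j-\frac12|$ are $\frac1{24}(5,3,1,1,3,5)$. Together with symmetry about $\frac12$, this gives
$$\sum_j\nu_j=\sum_j\nu_j\eta_j=0,\qquad \frac1N\sum_j|\eta_j-\tfrac12|=\frac18,\qquad\frac1N\sum_j\nu_j|\eta_j-\tfrac12|=\frac1{36}.\tag{1}$$

Let $X$ be constant and $Z_1=\dots=Z_{T-1}=\sigma$, a uniform sign. Set $\alpha=\frac K{K-1}(c_T-\theta/8)$, which lies in $[0,1-\theta]$ by the choice of $\theta$. Given $\sigma$, draw $Z_T$ and then $Y$ as follows.

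| Value of $Z_T$ | Probability given $\sigma$ | Law of $Y$ |
|---|---|---|
| ladder state $j\in[N]$ | $\frac\theta N(1+\sigma\Delta\nu_j)$ | $1$ with probability $\eta_j$, otherwise $2$ |
| revealing state $k\in[K]$ | $\alpha/K$ | $k$ |
| blank state | $1-\theta-\alpha$ | uniform on $[K]$ |

This distribution is admissible in both models.

**Step 2. Ignoring $\sigma$ is costly.** By (1), $Y$ is independent of $\sigma$. The best accuracy before stage $T$ is $\frac\theta2+\frac{1-\theta}K$. Given $\sigma$, the best accuracy at stage $T$ exceeds this by
$$\frac\theta8+\alpha\Big(1-\frac1K\Big)+\frac{\sigma\theta\Delta}{36}=c_T+\frac{\sigma\theta\Delta}{36}.$$
Let $R_1$ be the optimal risk of exiting at stage 1. A cascade whose exit stage is independent of the sample has risk at least $R_1$. Exiting at stage $T$ if $\sigma=1$, and at stage 1 otherwise, has risk $R_1-\theta\Delta/72$.

Hence, if all modules other than $f_T$ have constant scores, the excess target risk is at least $\theta\Delta/72=\theta/(1728n)$.

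**Step 3. The averaged scores.** Given $w$, let $u_\sigma$ collect the scores of all modules other than $f_T$. Let $v_j$ be the score of $f_T$ at ladder state $j$. Define
$$a_j=\tfrac14\min\{1,\ j/n,\ (N-j)/n\},\qquad 0\le j\le N.$$
Let $M$ be the symmetric tridiagonal stochastic matrix with $M_{j,j+1}=a_j$ and $M_{jj}=1-a_{j-1}-a_j\ge\frac12$.

Form $\bar w$ by replacing both $u_\pm$ with $\bar u=(u_++u_-)/2$, and each $v_j$ with $\bar v_j=\sum_iM_{ji}v_i$. Keep the scores of $f_T$ off the ladder unchanged. Step 2 applies to $\bar w$. The probabilities of the states off the ladder do not depend on $\sigma$, so by convexity their contribution to $\mathcal R_L$ does not increase.

**Step 4. A coupling on the ladder.** Fix $y\in\{1,2\}$. Write $p_j=\Pr(Y=y\mid Z_T=j)\in[\frac14,\frac34]$ and
$$L(u_\sigma,v_j,y)=m_j+\sigma h_j .$$
Since $L\ge0$, we have $|h_j|\le m_j$. Ladder states with label $y$ contribute $\frac\theta NI$ to $\mathcal R_L(w)$, where
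$$I=\sum_jp_j(m_j+\Delta\nu_jh_j)\ge(1-\Delta)\sum_jp_jm_j.\tag{2}$$

Let $B_j=\sum_{i\le j}\nu_ip_i$. By (1), $B_j=0$ unless $n<j<5n$. The sequence increases on block 2, decreases on blocks 3 and 4, and returns to zero on block 5, so $|B_j|\le3n/4$. Summation by parts gives
$$\sum_j\nu_jp_jh_j=\sum_{n<j<5n}B_j(h_j-h_{j+1}).\tag{3}$$

For any $|\gamma_j|\le a_j$, consider the weights on pairs $(\sigma,i)$ given by
$$\tfrac12\Big(M_{ji}+\sigma\gamma_j\big(\mathbb 1\{i=j\}-\mathbb 1\{i=j+1\}\big)\Big).$$
They are nonnegative, and their marginals are uniform in $\sigma$ and $M_{ji}$ in $i$. The mean of $(u_\sigma,v_i)$ under these weights is therefore $(\bar u,\bar v_j)$. Joint convexity gives
$$L(\bar u,\bar v_j,y)\le\sum_iM_{ji}m_i+\gamma_j(h_j-h_{j+1}),\tag{4}$$
where the last term is absent for $j=N$. The coupling may depend on $y$, because the point $(\bar u,\bar v_j)$ does not depend on $\gamma_j$.

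Choose $\gamma_j=\Delta B_j/p_j$. This is allowed, since $|\gamma_j|\le\frac18$ and $a_j=\frac14$ wherever $B_j\ne0$. Multiply (4) by $p_j$ and sum. By (3) and the symmetry of $M$,
$$\sum_jp_jL(\bar u,\bar v_j,y)\le I+\sum_j\big((Mp)_j-p_j\big)m_j.$$
The sequence $p_j$ is affine with increments $\pm1/(12n)$. Hence
$$|(Mp)_j-p_j|=\frac{|a_j-a_{j-1}|}{12n}\le\frac1{48n^2}\le\frac{p_j}{12n^2}.$$
By (2), $\sum_jp_jL(\bar u,\bar v_j,y)\le(1+n^{-2})I$. Summing over $y$ proves (a).

**Step 5. Proof of (b).** By normalization, we can choose $w$ with $\mathcal R_L(w)\le1$ and $\mathcal E_L(w)\le n^{-2}$. Then $\mathcal E_L(\bar w)\le2n^{-2}$. Take $n=\lceil\sqrt{2/\delta}\rceil\le(1+\sqrt2)/\sqrt\delta$, and note that $1728(1+\sqrt2)<4200$.

**Step 6. Proof of (c).** Normalize $L$. Minimizing $\mathcal R_L$ is a linear program that is bounded below, so a minimizer exists. We first show that some minimizer has all its scores in a finite set independent of $n$.

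The *type* of a triple $(u_+,u_-,v)$ records the affine pieces active in each $L(u_\sigma,v,y)$, and the constraints tight at $u_+$, $u_-$ and $v$. There are finitely many types. Consider each set of types that can be realized with a common pair $(u_+,u_-)$. For that set, fix one such pair and one $v$ for each of its types. This selects finitely many scores.

A minimizer realizes one such set as $Z_T$ varies. Replace its scores by the selected ones of the same types. Every active piece and tight constraint is preserved, so the original Karush–Kuhn–Tucker multipliers still certify optimality.

For this minimizer, each nonzero $|h_j-h_{j+1}|$ is at least some $\delta_0>0$ independent of $n$. Suppose that one is nonzero for some $y$ and some $n<j<5n$. Change that $\gamma_j$ by $\frac18$ in the direction that lowers (4). We still have $|\gamma_j|\le a_j$, so Step 4 gives
$$\mathcal R_L(\bar w)\le\mathcal R_L(w)+\frac1{n^2}-\frac{\theta\delta_0}{192\,n}.$$
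For large $n$, this contradicts minimality.

Thus (3) vanishes for both labels, and $I=\sum_jp_jm_j$. By convexity, replacing $u_\pm$ with $\bar u$ and keeping all scores of $f_T$ does not increase the risk. The result is an exact minimizer to which Step 2 applies. ∎

## Appendix B: Proofs of the Cascade Upper Bounds

### B.1 Bayes-Optimal Solutions and a Risk Decomposition

Let $p_t=\mathbb E[\mathbf 1_Y\mid X,Z_t]$, which equals $\mathbb E[\mathbf 1_Y\mid H_t]$ by admissibility. Define the exit risk, continuation risk and value by
$$G_t=1-\max_kp_{t,k}+c_t,\qquad Q_t=\mathbb E[V_{t+1}\mid H_t],\qquad V_t=\min(G_t,Q_t),$$
with $V_T=Q_T=G_T$. Since the costs are nondecreasing, $V_t\ge c_t$, and so $0\le G_t-V_t\le1$. In the memoryless model, backward induction shows that $Q_t$ and $V_t$ are functions of $(X,Z_t)$.

**Lemma 1 (Risk decomposition).** *Let $s_t\in[0,1]$ be $H_t$-measurable, with $s_0=1$ and $s_T=0$, and let $r_t=s_{t-1}-s_t$. Then*
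$$\mathbb E\sum_tr_tG_t-\mathbb EV_1=\mathbb E\sum_t\big(r_t(G_t-V_t)+s_t(Q_t-V_t)\big).\tag{5}$$
*In both models, the Bayes risk is $\mathbb EV_1$, and*
$$\mathcal E(\pi)=\mathbb E\big[\max_kp_{\tau,k}-p_{\tau,f_\tau}\big]+\mathbb E\sum_t\big(\mathbb 1\{\tau=t\}(G_t-V_t)+\mathbb 1\{\tau>t\}(Q_t-V_t)\big).\tag{6}$$

*Proof.* We have $\mathbb E[s_tQ_t]=\mathbb E[s_tV_{t+1}]$ for $t<T$. Hence $\mathbb E\sum_t(s_tQ_t-s_{t-1}V_t)$ telescopes to $-\mathbb EV_1$, which proves (5).

Taking $s_t=\mathbb 1\{\tau>t\}$ shows that the right side of (6) equals $\mathcal R(\pi)-\mathbb EV_1$. It is nonnegative. It vanishes if $f_t$ maximizes $p_t$ and $d_t$ exits when $G_t\le Q_t$. ∎

### B.2 Proof of Theorem 2

Give $f_t$ a block of coordinates $\mathsf p_t\in\mathbb R^K$, and give $d_t$ two coordinates $\mathsf G_t,\mathsf Q_t$. Write $\mathsf G_T=\mathsf Q_T$ as shorthand for $1-\max_k\mathsf p_{T,k}+c_T$. In every round, use the simultaneous update
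$$\mathsf p_t\leftarrow\mathbf 1_y,\qquad \mathsf G_t\leftarrow1-\max_k\mathsf p_{t,k}+c_t,\qquad \mathsf Q_t\leftarrow\min(\mathsf G_{t+1},\mathsf Q_{t+1}),$$
clipped to $[0,1+c_T]$. This map is bounded and 1-Lipschitz.

From round 1 on, $\mathsf p_t=p_t$. From round 2 on, $\mathsf G_t=G_t$. From round $i+1$ on, $\mathsf Q_{T-i}=Q_{T-i}$. So $q_T$ lists all the $p_t$, $G_t$ and $Q_t$.

Apply Theorem 4 with $D=T$. Let the link predict a largest coordinate of $\hat p_t$ and exit when $\hat G_t\le\hat Q_t$. In (6), the classification term and each of the $T-1$ deferral terms is pointwise at most $2|\hat q-q_T|$. Hence $\mathcal E(\varphi(w))\le2T\|\hat q-q_T\|_2$, and both claims follow. ∎

### B.3 Proof of Theorem 3

**Step 1. Convexity and normalization.** The gradient of $\mathrm{sm}$ is a probability vector, and $0\preceq\nabla^2\mathrm{sm}\preceq I/\epsilon$. Since $|r_t|\le1$, the smooth part of the $t$-th summand has second derivative at least
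$$|\xi|_2^2-2\epsilon|\zeta|\,|\xi|_2+2\epsilon^2\zeta^2\ge0$$
in the direction $(\xi,\zeta)$ of $(v_t,r_t)$. The hinge term is convex and $r_t$ is affine in $s$, so $L_\epsilon$ is jointly convex.

We also have $0\le\mathrm{sm}\le1$ and $\sum_tr_tc_t=\sum_{t<T}s_t(c_{t+1}-c_t)\ge0$. These give $L_\epsilon\ge0$. With uniform $v_t$ and $s_1=\dots=s_{T-1}=0$, the loss is at most $T+2\le2T$.

**Step 2. Bounds on the surrogate risk.** Define
$$\mathsf A=\sum_t\|v_t-p_t\|_2^2,\qquad \mathsf B=\mathbb E\sum_t\big([r_t]_+(G_t-V_t)+s_t(Q_t-V_t)\big),$$
and $R_0=\sum_t\|p_t-\mathbf 1_Y\|_2^2+\epsilon\,\mathbb EV_1$. By (5) and $G_t-V_t\le1$,
$$\mathbb E\sum_t\big(r_tG_t+[-r_t]_+\big)\ge\mathbb EV_1+\mathsf B.$$
Since $0\le\max_kv_k-\mathrm{sm}(v)\le\epsilon\log K\le1$,
$$r_t\big(1-\mathrm{sm}(v_t)+c_t\big)+[-r_t]_+\ge r_tG_t-|r_t|\,|v_t-p_t|_2.$$
Moreover, $\epsilon|r_t|\,|v_t-p_t|_2\le\frac14|v_t-p_t|_2^2+\epsilon^2r_t^2$, and $\|v_t-\mathbf 1_Y\|_2^2=\|v_t-p_t\|_2^2+\|p_t-\mathbf 1_Y\|_2^2$. Combining these relations gives
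$$\mathcal R_{L_\epsilon}(w)\ge R_0+\tfrac34\mathsf A+\epsilon\mathsf B.$$
Let $\tau^*$ be the Bayes exit stage. The choice $v_t=p_t$, $s_t=\mathbb 1\{\tau^*>t\}$ has risk at most $R_0+\epsilon^2(1+\log K)$. Therefore
$$\tfrac34\mathsf A+\epsilon\mathsf B\le\mathcal E_{L_\epsilon}(w)+\epsilon^2(1+\log K).\tag{7}$$

**Step 3. From scores to decisions.** The link ensures that $s_t\ge1/T$ for $t<\tau$ and that $r_\tau\ge1/T$. So the sum in (6) contributes at most $T\mathsf B$. The first term of (6) is at most
$$\sqrt2\,\mathbb E|v_\tau-p_\tau|_2\le\sqrt{2\mathsf A}\le\frac{\mathsf A}{2\epsilon}+\epsilon .$$
Thus $\mathcal E(\varphi(w))\le\frac T\epsilon(\frac34\mathsf A+\epsilon\mathsf B)+\epsilon$, and (7) completes the proof. ∎

## Appendix C: Proofs for Pipelines

Throughout, $C$ denotes constants depending only on $m$, $D$ and $\Lambda$. We write $\mathbb B(b)$ for the open ball of radius $b$ in the complex space $L^\infty$ of random vectors of the appropriate dimension. We use three standard facts about holomorphic maps between complex Banach spaces: Cauchy's estimates, the Schwarz lemma, and the holomorphy of uniform limits.

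### C.1 Units

The induction must track how a fitted quantity responds when later rounds pull on it.

**Definition 5 (Unit).** A unit has finitely many scores, lying in a product $\mathcal W\ni0$ of compact convex sets, one for each module. Its loss $L(w,y)$ is smooth in $w$. On $\mathcal W$, it takes values in $[0,1]$ and has a gradient bounded uniformly in $y$. Its *readout* $\rho$ is a linear map, each coordinate of which uses only its owner's scores. The unit has *stiffness* $\mu\in(0,1]$ and *radius* $b$ if the following hold.

- **(U1)** $\nabla^2L(w,y)[\xi,\xi]\ge\mu|\rho\xi|_2^2$ for all $w\in\mathcal W$, $y$ and $\xi$.
- **(U2)** For every distribution, there is a holomorphic map $R:\mathbb B(b)\to L^\infty$ with $\|R(h)-R(0)\|_\infty\le\|h\|_\infty$. For each real $h\in\mathbb B(b)$, some score function $w$ with values in $\mathcal W$ satisfies
$$\rho w=R(h),\qquad \Pi\big[\nabla L(w,Y)-\mu\rho^\top h\big]=0.$$

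We call $o=R(0)$ the *output* of the unit.

Let $w^0$ be the score function for $h=0$. For any score function $w$, the tower property gives $\mathbb E\langle\nabla L(w^0,Y),w-w^0\rangle=0$. By (U1) and Taylor's formula, $w^0$ minimizes the risk, and
$$\mathcal E_L(w)\ge\tfrac\mu2\|\rho w-o\|_2^2.\tag{8}$$

The *empty unit* has no scores, zero loss and zero readout. It has every stiffness and every radius.

Two units of stiffness $\mu$ can be *paired* by giving them disjoint scores, averaging their losses and concatenating their readouts. The pair has stiffness $\mu/2$ and the smaller of the two radii.

### C.2 The Main Construction

**Lemma 2 (Units for pipelines).** *Let $b_k=2^{-k}$. There are constants $A_i\ge\Lambda$, depending only on $m$, $D$ and $\Lambda$, with the following property. For all $n\ge1$, $0\le i\le D$ and $-1\le k\le n$, there is a unit $U_{i,k}$ of radius $b_k$, with at most $Cn^{2i}$ scores, whose output satisfies*
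$$\|o_{i,k}-q_i\|_\infty\le A_ib_k$$
*under every distribution. Its stiffness $\mu_i$ does not depend on $k$ and is at least $n^{-6i}/C$.*

*Proof.* For $i=0$ or $k=-1$, take the empty unit, with $\mu_0=1$. Suppose the claim holds for $i-1$. Abbreviate $g=g_i$, $A=A_{i-1}$, $o_j=o_{i-1,j}$ and $\mu=\mu_{i-1}/2$.

**Step 1. Analytic increments.** Let $\Gamma_b$ be the density of $\mathcal N(0,b^2I_m)$, extended holomorphically to $\mathbb C^m$. Set $g^{(-1)}=0$ and, for $j\ge0$,
$$g^{(j)}(z,y)=\int_{\mathbb R^m}g(x,y)\,\Gamma_{b_j}(z-x)\,dx.$$
These functions are entire in $z$ and real for real $z$. We have $\int\Gamma_b(z-x)\,dx=1$ and
$$|\Gamma_b(z-x)|=\Gamma_b(\Re z-x)\,e^{|\Im z|_2^2/(2b^2)}.$$
As $g$ is Lipschitz and bounded, it follows that for all $j\ge-1$,
$$|g^{(j)}(z,y)-g(\Re z,y)|\le Cb_j\qquad\text{if }|\Im z|\le2b_j.\tag{9}$$

Fix $0\le j\le n$ and write $b=b_j$. Define
$$\psi(\alpha,\beta,y)=g^{(j)}(\alpha,y)-g^{(j-1)}(\beta,y),\qquad \mathcal S=\{(\alpha,\beta)\in\mathbb R^{2m}:|\alpha-\beta|\le(3A+2)b\}.$$
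By (9), $|\psi|\le Cb$ at all complex points within distance $2b$ of $\mathcal S$. Cauchy's estimates then give a constant $M\ge1$, independent of $j$ and $n$, such that within distance $b$ of $\mathcal S$,
$$|\psi|\le Mb,\qquad|\partial\psi|\le M,\qquad|\partial^2\psi|\le M/b\tag{10}$$
for all first and second partial derivatives. Let $J$ denote the Jacobian of $\psi$ in $(\alpha,\beta)$.

**Step 2. Attaching one regression.** Let $(L,\rho,R)$ belong to the pair of $U_{i-1,j}$ and $U_{i-1,j-1}$. This pair has stiffness $\mu$ and radius $b$. Add scores $x\in\mathbb R^m$, with the same owners as the coordinates of $q_i$, and define
$$L_{j,\lambda}(w,x,y)=L(w,y)+\frac{\lambda\mu}2\,|x-\psi(\rho w,y)|_2^2.$$
Its score set is given by $w\in\mathcal W$, $\rho w\in\mathcal S$ and $|x|\le(M+1)b$. Each new scalar constraint involves only one module. So this set is again a product of compact convex sets containing $0$.

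On this set, $|x-\psi|\le(2M+1)b$. The second derivative of $L_{j,\lambda}$ in a direction $(\xi,\zeta)$ is
$$\nabla^2L[\xi,\xi]+\lambda\mu\Big(|\zeta-J\rho\xi|_2^2-\big\langle x-\psi,\nabla^2\psi[\rho\xi,\rho\xi]\big\rangle\Big).$$
Use (U1), (10) and $|\zeta-J\rho\xi|_2^2\ge\frac12|\zeta|_2^2-|J\rho\xi|_2^2$. The factors $b$ and $1/b$ cancel, so the second derivative is at least $\mu(1-C\lambda)|\rho\xi|_2^2+\frac{\lambda\mu}2|\zeta|_2^2$.

Hence there is $\lambda_0\in(0,1]$, independent of $j$ and $n$, such that for $0<\lambda\le\lambda_0$,
$$0\le L_{j,\lambda}\le2,\qquad\nabla^2L_{j,\lambda}[(\xi,\zeta),(\xi,\zeta)]\ge\tfrac{\lambda\mu}2|\zeta|_2^2.\tag{11}$$

**Step 3. Holomorphic dependence on the coupling.** For $h\in\mathbb B(b)$, we solve
$$\Pi\big[\nabla L_{j,\lambda}(w,x,Y)-(0,\lambda\mu h)\big]=0.\tag{12}$$
The $x$-part of (12) says that $x=\Pi[\psi+h]$. The $w$-part is the equation in (U2) for the pair, with $h$ replaced by $f=\lambda J^\top(x-\psi)$. We therefore look for a fixed point $f=\lambda\Phi(f,h)$, where
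$$\Phi(f,h)=J(R(f),Y)^\top\Big(\Pi\big[\psi(R(f),Y)+h\big]-\psi(R(f),Y)\Big).$$

By induction, $|o_j-o_{j-1}|\le3Ab$. So for $f\in\mathbb B(b)$, the point $R(f)$ is within distance $b$ of $\mathcal S$, and it lies in $\mathcal S$ when $f$ is real. The operator $\Pi$ is a linear contraction on $L^\infty$. By Step 1, $\Phi$ is therefore holomorphic and bounded by $Cb$ on $\mathbb B(b)\times\mathbb B(b)$.

Decrease $\lambda_0$ so that $\|\lambda\Phi\|_\infty\le b/8$ for all complex $|\lambda|<4\lambda_0$. This choice is independent of $j$, $n$ and the distribution. By Cauchy's estimate, $f\mapsto\lambda\Phi(f,h)$ is a $\frac14$-contraction of the closed ball of radius $b/2$ into itself. Its iterates from $0$ converge uniformly to a fixed point $f(\lambda,h)$. This fixed point is holomorphic in $(\lambda,h)$, and real when $\lambda$ and $h$ are real.

Put
$$x_j(\lambda,h)=\Pi\big[\psi(R(f(\lambda,h)),Y)+h\big].$$
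This map is holomorphic and bounded by $(M+1)b$. For $0<\lambda\le\lambda_0$ and real $h$, take the score function $w$ that (U2) supplies for $f(\lambda,h)$. Then $(w,x_j(\lambda,h))$ lies in the score set of Step 2 and solves (12).

Since $f(0,0)=0$, we have
$$x_j(0,0)=\Pi\big[g^{(j)}(o_j,Y)-g^{(j-1)}(o_{j-1},Y)\big].\tag{13}$$
The Schwarz lemma in $h$ gives
$$\|x_j(\lambda,h)-x_j(\lambda,0)\|_\infty\le2(M+1)\|h\|_\infty.\tag{14}$$

**Step 4. Extrapolating to zero coupling.** For $l\in[n]$, let $\lambda_l=\lambda_0l^2/n^2$. The Lagrange weights $a_l=\prod_{l'\ne l}l'^2/(l'^2-l^2)$ satisfy $\sum_la_lp(\lambda_l)=p(0)$ for every polynomial $p$ of degree below $n$. Evaluating the product gives
$$|a_l|=\frac{2(n!)^2}{(n-l)!\,(n+l)!}\le2.$$
The $r$-th Taylor coefficient of $x_j(\cdot,0)$ has norm at most $(M+1)b_j(4\lambda_0)^{-r}$. Only the terms with $r\ge n$ contribute to the extrapolation error, so
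$$\Big\|\sum_la_lx_j(\lambda_l,0)-x_j(0,0)\Big\|_\infty\le\tfrac83(M+1)b_j\,n4^{-n}\le2(M+1)b_j2^{-n}.\tag{15}$$

**Step 5. Assembling the unit.** Fix $0\le k\le n$ and let $N=2n(n+1)$. For each $0\le j\le k$ and $l\in[n]$, take a separate copy $(w_{j,l},x_{j,l})$ of the scores of Step 2. There are at most $N/2$ such blocks. Define $U_{i,k}$ by the loss, readout and stiffness
$$L'=\frac1N\sum_{j,l}L_{j,\lambda_l}(w_{j,l},x_{j,l},y),\qquad\rho'=\sum_{j,l}a_lx_{j,l},\qquad\mu_i=\frac{\lambda_0\mu}{4(M+1)n^2N^2}.$$
Then $0\le L'\le1$ and $\mu_i\ge\mu_{i-1}/(Cn^6)$. The number of scores is at most $Cn^{2i}$.

*Condition (U1).* By (11), the second derivative of $L'$ is at least $\frac{\lambda_0\mu}{2n^2N}\sum_{j,l}|\zeta_{j,l}|_2^2$. By Cauchy–Schwarz, $|\sum_{j,l}a_l\zeta_{j,l}|_2^2\le2N\sum_{j,l}|\zeta_{j,l}|_2^2$. These two bounds give (U1).

*Condition (U2).* For $h\in\mathbb B(b_k)$, set
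$$h_l=\frac{N\mu_ia_l}{\lambda_l\mu}\,h,\qquad R'(h)=\sum_{j,l}a_l\,x_j(\lambda_l,h_l).$$
We have $\|h_l\|_\infty\le\|h\|_\infty/(2(M+1)N)<b_j$ for all $j\le k$. So $R'$ is well defined and holomorphic. By (14) and $\sum_{j,l}|a_l|\le N$, it satisfies $\|R'(h)-R'(0)\|_\infty\le\|h\|_\infty$.

For real $h$, use in block $(j,l)$ the solution of (12) at $(\lambda_l,h_l)$. Since $\lambda_l\mu h_l/N=\mu_ia_lh$, dividing (12) by $N$ gives the equation required in (U2).

*Accuracy.* The identities (13) telescope over $j$ to $\Pi g^{(k)}(o_k,Y)$. By (9) and the induction hypothesis, this is within $(C+\Lambda A)b_k$ of $q_i$. The errors (15) sum to at most $4(M+1)2^{-n}\le4(M+1)b_k$. We may therefore take $A_i=\Lambda+C+\Lambda A+4(M+1)$. ∎

### C.3 Proof of Theorem 4

**Part (a).** Use the unit $U_{D,n}$ of Lemma 2 with the link $\hat q=\rho w$, and apply (8).

**Part (b).** Let $L_n$, $\rho_n$ and $o_n$ be the loss, readout and output of the unit in part (a). Give these units disjoint scores $w_n$, and set
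$$L=\sum_{n\ge1}\frac{L_n}{n(n+1)}.$$
This loss is convex and takes values in $[0,1]$. Since the scores are disjoint,
$$\mathcal E_L(w)=\sum_{n\ge1}\frac{\mathcal E_{L_n}(w_n)}{n(n+1)}.$$

Let $A=A_D$ and $o_0=0$, so that $\|o_n-q_D\|_\infty\le A2^{-n}$ for all $n\ge0$. Starting from $\hat q^{(0)}=0$, define coordinatewise
$$\hat q^{(n)}=\operatorname{median}\big(\hat q^{(n-1)}-3A2^{-n},\ \rho_nw_n,\ \hat q^{(n-1)}+3A2^{-n}\big).$$
The link is $\hat q=\lim_n\hat q^{(n)}$. It satisfies $|\hat q-\hat q^{(n)}|\le3A2^{-n}$.

Because $|o_n-o_{n-1}|\le3A2^{-n}$, the sequence $o_n$ satisfies the same recursion with $o_n$ in place of $\rho_nw_n$. The median is 1-Lipschitz in the maximum norm. By induction, $|\hat q^{(n)}-o_n|\le\max_{l\le n}|\rho_lw_l-o_l|$, and hence
$$|\hat q-q_D|\le4A2^{-n}+\max_{l\le n}|\rho_lw_l-o_l|.$$
By (8), the second moment of the maximum is at most
$$\sum_{l\le n}Cl^{6D}\mathcal E_{L_l}(w_l)\le Cn^{6D+2}\delta.$$
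So $\|\hat q-q_D\|_2\le C(2^{-n}+n^{3D+1}\sqrt\delta)$ for every $n$. Take $n=\lceil\log_2(2/\delta)\rceil$. ∎

### C.4 Proof of Proposition 1

For $\beta>0$, consider the Moreau envelope
$$L^\beta(z,y)=\min_{w\in\mathcal W}\Big(L(w,y)+\frac{|z-w|_2^2}{2\beta}\Big),$$
and let $g(z,y)$ be the minimizer. The map $g$ is bounded and nonexpansive in the Euclidean norm. The envelope is convex and $1/\beta$-smooth, with gradient $(z-g)/\beta$. On $\mathcal W$, it satisfies $L-\beta\Lambda^2/2\le L^\beta\le L$.

The pipeline $q_i=\Pi g(q_{i-1},Y)$ is gradient descent with step $\beta$ for $F(q)=\mathbb EL^\beta(q,Y)$ on the Hilbert space $\{q\in L^2:\Pi q=q\}$. For $i\ge1$, its iterates take values in $\mathcal W$, because $\mathcal W$ is a product of closed convex sets.

The standard bound for smooth convex gradient descent is $F(q_D)\le F(w)+\|w-q_0\|_2^2/(2\beta D)$, for every score function $w$. Therefore
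$$\mathcal E_L(q_D)\le\frac{B^2}{2\beta D}+\frac{\beta\Lambda^2}2.$$
Taking $\beta=B/(\Lambda\sqrt D)$ proves the claim. ∎
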